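# Escape Dynamics with Explosive Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams (2019) describes the escapes of a constant gain learner from a self-confirming equilibrium by a control problem, assuming that all the beliefs involved keep the state stationary. This paper finds how far that assumption can be weakened. I study models with one autoregressive state, any number of belief coordinates, and bounded shocks, where the state shock has a continuous positive density. Under controllability and stability conditions, the control problem still gives the exponent of the escape time when the autoregressive root reaches one in modulus. For every small $\eta>0$ it can fail when the root reaches $1+\eta$: it can overstate the exponent by a factor of $1/(80\eta)$ and predict the wrong direction of escape. In a cobweb model it assigns infinite cost to escapes whose true exponent is finite. Under a further condition that makes bubbles end, I derive the control problem that replaces it. The resulting upper and lower bounds agree whenever its value is continuous in the escape set.

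## 1. INTRODUCTION

In this paper I ask how much of the theory of escape dynamics survives when beliefs can make the economy explosive. An agent who updates a regression with a small constant gain $\varepsilon$ spends most periods near a self-confirming equilibrium (SCE), but occasionally leaves it. Building on Sargent (1999) and Dupuis and Kushner (1989), Williams (2019) characterizes these escapes in belief-dependent linear models. With bounded shocks, the time needed to leave a set $G$ is roughly $\exp(\bar S/\varepsilon)$, where $\bar S$ is the least cost of a continuous path of beliefs from the SCE to the boundary.

His theorem requires $G$ to be a compact set of beliefs under which the state is stationary. Nothing in the learning rule enforces stationarity, and some of the most interesting escapes, such as those of Branch and Evans (2011), head toward a unit root. The usual remedy is the projection facility of Marcet and Sargent (1989), which overrides the agent's update. I leave the update alone.

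Two new forces then appear. First, beliefs can move gradually through the explosive region only while the shocks happen to hold the state down. This has a cost, at least the logarithm of the explosive root per period. Second, when the shocks stop cooperating, the state grows to order $\varepsilon^{-1/2}$ in about $\log(1/\varepsilon)$ periods. At that size a single observation moves beliefs by an amount of order one. Beliefs keep moving after they re-enter the stable region, because the state takes time to shrink. I call this episode a *burst*. On the exponential scale a burst is free, so the cheapest escape may begin by moving away from the eventual exit.

My main result makes this precise for models with one autoregressive state and bounded shocks, the state shock having a continuous positive density. Under Assumption 2.1 below, Theorem 3.1 bounds the escape probability and the escape time on both sides by a control problem with free jumps. The bounds agree when the value is continuous in $G$, a condition of the kind Williams also imposes. A corollary extends his formula to sets on whose boundary the root has modulus one.

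Two examples show that his formula extends no further. The first satisfies all of my assumptions, and its root never exceeds $1+\eta$. His control problem gives an exponent of at least $1/80$ and an upward escape. The true exponent is below $\eta$, and the escape is downward with probability tending to one. The second is a cobweb model, in which his control problem makes it impossible for the estimated coefficient to leave $[-1,1]$. In fact the coefficient diverges with probability at least $e^{-C/\varepsilon}$. Neither example contradicts his theorem, since both lie outside its stability hypothesis.

The large deviation theorems for coupled slow and fast variables that I know of, including Kifer (2009), Puhalskii (2016), and Hult, Lindhe, Nyquist, and Wu (2025), require the fast variable to be compact-valued or ergodic when the slow one is frozen. That requirement fails here. Bursting itself is an old observation in adaptive control (Anderson, 1985). Section 4.3 discusses these connections.

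Section 2 sets out the model, Section 3 states the general results, and Section 4 presents the examples. All proofs are in the appendix.

## 2. THE MODEL

### 2.1. The Basic Setup

The state $x_n\in\mathbb R$ and the beliefs $\theta_n\in\mathbb R^d$ follow

$$x_{n+1}=a(\theta_n)x_n+\sigma(\theta_n)W_{n+1},\tag{1}$$

$$\theta_{n+1}=\theta_n+\varepsilon\Psi(\theta_n,x_n,x_{n+1},\xi_{n+1}).\tag{2}$$

The $W_n$ are i.i.d., with a density that is continuous and positive on $[-1,1]$ and zero elsewhere. The $\xi_n$ are i.i.d. vectors with compact support $\Xi$, independent of the $W_n$. The update $\Psi$ is a polynomial of degree at most two in its last three arguments. Its coefficients, $a$, and $\sigma>0$ are $C^1$ functions of $\theta$.

Stochastic gradient and recursive least squares rules have this form when the regression variables are affine in $(x_n,x_{n+1},\xi_{n+1})$. Coefficients that are defined only near the escape set may be extended arbitrarily. Both examples in Williams (2019) have this form once their shocks are truncated.

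A transition $(x,x',\xi)$ is *feasible* at $\theta$ if $|x'-a(\theta)x|\le\sigma(\theta)$ and $\xi\in\Xi$. Let $q(\theta)$ be the coefficient of $x^2$ in $\Psi(\theta,x,a(\theta)x,0)$. On feasible transitions, locally uniformly in $\theta$,

$$\Psi=q(\theta)x^2+O(1+|x|).\tag{3}$$

Put $z(\theta)=a(\theta)^2-1$. A belief is *stable*, *critical*, or *explosive* according as $z$ is negative, zero, or positive. The *frozen chain* is (1) with $\theta_n\equiv\theta$, and $E^\theta$ denotes its expectation. At a stable belief, $\bar\Psi(\theta)$ is the stationary mean of $\Psi$. The mean dynamics are $\dot\theta=\bar\Psi(\theta)$, and an SCE is a stable belief $\bar\theta$ with $\bar\Psi(\bar\theta)=0$.

Fix an SCE and a bounded open set $G$ containing it. The escape time is $\tau=\min\{n:\theta_n\notin G\}$. Unless stated otherwise, $(\theta_0,x_0)=(\bar\theta,0)$.

### 2.2. Bursts

Let $u_n=\sqrt\varepsilon\,x_n$. On bounded sets, one step of $(\theta_n,u_n)$ differs by $O(\sqrt\varepsilon)$ from one step of the deterministic map

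$$F(\theta,u)=\big(\theta+q(\theta)u^2,\ a(\theta)u\big).\tag{4}$$

**Definition 2.1.** A *burst* with *origin* $\theta_-$ is an orbit $(\theta_k,u_k)_{k\in\mathbb Z}$ of $F$ such that $u\not\equiv0$, $\sum_{k\le0}u_k^2<\infty$, and $\theta_k\to\theta_-$ as $k\to-\infty$. Its *energy* is $e=\sum_ku_k^2$. It is *contained* if $\theta_k\in\bar G$ for all $k$.

### 2.3. Assumptions

**Assumption 2.1.**

1. *Controllability.* For each $\theta\in\bar G$ and $\alpha\ne0$, there are $x_0=0,x_1,\dots,x_m=0$ with $|x_{j+1}-a(\theta)x_j|<\sigma(\theta)$, and $\xi_1,\dots,\xi_m\in\Xi$, such that $\sum_{j<m}\langle\alpha,\Psi(\theta,x_j,x_{j+1},\xi_{j+1})\rangle>0$.

2. *Stable mean dynamics.* There is a $C^1$ function $\Lambda$ with $\langle\nabla\Lambda,\bar\Psi\rangle<0$ at every stable belief in $\bar G\setminus\{\bar\theta\}$. At every critical belief in $\bar G$, both $\langle\nabla\Lambda,q\rangle<0$ and $\langle\nabla z,q\rangle<0$.

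3. *Bursts end.* There are $p\in\mathbb R^d$ and $p_0\ge0$ with $\langle p,q\rangle-p_0z>0$ on $\bar G$. If $\theta\in\bar G$ and $a(\theta)=0$, then every point $\theta+sq(\theta)\in\bar G$ with $s\ge0$ is stable.

Part 1 says that shocks can move beliefs in every direction. To read part 2, note that the stationary second moment of $x$ diverges near a critical belief, so the mean dynamics there point along $q$. Thus $\Lambda$ is a Lyapunov function up to the edge of the stable set, and the mean dynamics point inward at that edge. The inequality in part 3 excludes a bubble that lasts forever while beliefs stay in $G$. The last condition in part 3 is vacuous if $a$ never vanishes.

Lemma A.3 shows that a contained burst starts at an explosive belief and converges to a stable belief $\theta_+$.

## 3. ESCAPE DYNAMICS

### 3.1. The Cost Function

Williams's cost comes from the long-run moment generating function

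$$H^W(\theta,\alpha)=\limsup_{n\to\infty}\frac1n\log E^\theta\exp\Big\langle\alpha,\sum_{j<n}\Psi_j\Big\rangle,$$

where $\Psi_j=\Psi(\theta,x_j,x_{j+1},\xi_{j+1})$ and $x_0=0$. Let $L^W(\theta,\cdot)$ be its Legendre transform. Let $\bar S$ be the infimum of $\int L^W(\theta,\dot\theta)\,dt$ over absolutely continuous paths from $\bar\theta$ to $\partial G$. I allow any finite duration; fixing a horizon can only raise $\bar S$. These definitions make sense at all beliefs.

The first change is to require the state to come back. Take $J=[-\kappa,\kappa]$ with $2\kappa(1+|a(\theta)|)<\sigma(\theta)$, let $x_0$ be uniform on $J$, and define

$$H(\theta,\alpha)=\lim_{n\to\infty}\frac1n\log E^\theta\Big[\exp\Big\langle\alpha,\sum_{j<n}\Psi_j\Big\rangle;\ x_n\in J\Big],\tag{5}$$

$$L(\theta,v)=\sup_\alpha\,[\langle\alpha,v\rangle-H(\theta,\alpha)].$$

The limit exists in $(-\infty,\infty]$ and does not depend on $\kappa$. At stable beliefs $H=H^W$. At explosive beliefs $H(\theta,0)=-\log|a(\theta)|$, so $L\ge\log|a(\theta)|$ at every velocity. Appendix A.1 proves these facts.

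The second change is to let beliefs jump.

**Definition 3.1.** A *route* is a finite sequence of moves that starts at $\bar\theta$, each move beginning where the previous one ends. There are three kinds of move.

- A *climb* is an absolutely continuous path of finite duration. It costs $\int L(\theta,\dot\theta)\,dt$.
- A *jump* goes from $\theta_-$ to $\theta_+$ along a contained burst. It costs nothing.
- A *launch* goes from the origin $\theta_-\in\bar G$ of any burst to one of its points $\theta_k$. It costs nothing, and it may only be the last move.

Let $S$ be the infimum of the costs of routes ending outside $G$, and $S^+$ the infimum for routes ending outside $\bar G$. Let $S^0$ be defined like $S$, using climbs only.

### 3.2. Characterizing the Escapes

**Theorem 3.1.** *In the model (1)–(2), suppose that Assumption 2.1 holds.*

1. *For every $T$,*
$$\limsup_{\varepsilon\to0}\varepsilon\log P(\tau\le T/\varepsilon)\le-S.$$
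*For every $\eta>0$ there is a $T$ such that*
$$\liminf_{\varepsilon\to0}\varepsilon\log P(\tau\le T/\varepsilon)\ge-S^+-\eta.$$

2. *For every $\eta>0$, $P\big(e^{(S-\eta)/\varepsilon}<\tau<e^{(S^++\eta)/\varepsilon}\big)\to1$. Moreover,*
$$S\le\liminf_{\varepsilon\to0}\varepsilon\log E\tau\le\limsup_{\varepsilon\to0}\varepsilon\log E\tau\le S^+.$$

3. *If $S^+<S^0$, there are $r,T>0$ such that, with probability tending to one, $|x_n|>r/\sqrt\varepsilon$ at some date in the $T/\varepsilon$ periods before $\tau$.*

*Proof.* See Appendix A.5. ∎

Call the value *continuous in $G$* if $S=S^+$. In that case parts 1 and 2 give the exact exponent. For balls $G_r$ about $\bar\theta$ that satisfy the assumption, cutting a route at its first exit gives $S(G_r)\le S^+(G_r)\le S(G_{r'})$ when $r<r'$. Continuity therefore holds for all but countably many radii. Part 3 says that when bursts lower the cost, almost every escape is preceded by a bubble in the state.

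**Corollary 3.1.** *Suppose that parts 1 and 2 of Assumption 2.1 hold, that $|a|\le1$ on $\bar G$, and that $G$ is the interior of $\bar G$. Then parts 1 and 2 of Theorem 3.1 hold with $S=S^+=\bar S$.*

*Proof.* See Appendix A.5. ∎

The corollary allows $G$ to be the entire stable set, when that set is bounded. Williams's problem then gives the exponent of the first time at which a projection facility would be needed.

## 4. EXAMPLES

### 4.1. A Barely Explosive Model

#### 4.1.1. Setup

Fix a small $\eta>0$. The belief is a scalar $\gamma$, $\sigma=1$, and $W_n$ is uniform on $[-1,1]$. Let $a$ be $C^1$, with

$$a(\gamma)=1-\eta^3\ \ (\gamma\le0),\qquad a'(\gamma)>0\ \ (0<\gamma<\eta),\qquad a(\gamma)=1+\eta\ \ (\gamma\ge\eta).$$

The agent regresses $Y_{n+1}$ on $X_n$, omitting the persistent factor $x_n$ that enters both:

$$X_n=\eta^4x_n+\zeta_n,\qquad Y_{n+1}=-2\eta^4x_n+2\zeta'_{n+1},$$

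$$\gamma_{n+1}=\gamma_n+\varepsilon X_n(Y_{n+1}-\gamma_nX_n).$$

Here $\zeta_n,\zeta_n'$ are independent fair signs, and $\xi_{n+1}=(\zeta_n,\zeta'_{n+1})$. The vector $(Y_n,X_n,x_n)$ is a belief-dependent linear process in Williams's sense, with spectral radius $a(\gamma)\le1+\eta$. Take $G=(-1,1/2)$.

#### 4.1.2. Escape Dynamics

**Proposition 4.1.** *For all sufficiently small $\eta$, the model has a unique SCE and satisfies Assumption 2.1. Furthermore:*

1. *Williams's problem has value $\bar S\in[1/80,\,3/16)$, and every path to the lower endpoint costs at least $3/16$.*
2. *The escape time satisfies $\limsup_{\varepsilon\to0}\varepsilon\log E\tau<\eta$, and $P(\gamma_\tau\le-1)\to1$.*

*Proof.* See Appendix A.6. ∎

The cheap route climbs to a belief no higher than $3\eta$ and releases the state. During the bubble the omitted factor dominates the regression and pulls $\gamma$ toward $-2$. The bubble deflates so slowly that beliefs pass through the SCE and leave $G$ on the other side. Thus the bound $|a|\le1$ in Corollary 3.1 cannot be replaced by any larger constant.

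### 4.2. A Cobweb Model

#### 4.2.1. Setup

The price is $x_{n+1}=-3\tilde E_nx_{n+1}+W_{n+1}$, with $W_n$ uniform on $[-1,1]$. Producers forecast $\tilde E_nx_{n+1}=\gamma_nx_n$ and update by

$$\gamma_{n+1}=\gamma_n+\varepsilon x_n(x_{n+1}-\gamma_nx_n).$$

Hence $a(\gamma)=-3\gamma$ and $q(\gamma)=-4\gamma$. On the stable set $(-1/3,1/3)$ the mean dynamics are $\dot\gamma=-4\gamma/[3(1-9\gamma^2)]$. Every solution converges to the rational expectations equilibrium $\bar\gamma=0$.

#### 4.2.2. Escape Dynamics

**Proposition 4.2.** *For $G=(-1/3,1/3)$, $\varepsilon\log E\tau\to\bar S$. For $G=(-r,r)$ with $r>1$, $\bar S=\infty$. Nevertheless there are $C,T<\infty$, independent of $r$, such that*

$$\liminf_{\varepsilon\to0}\varepsilon\log P\big(\tau\le T/\varepsilon\ \text{ and }\ |\gamma_n|\to\infty\big)\ge-C.$$

*Proof.* See Appendix A.6. ∎

The infinite cost reflects the fact that the sample autocorrelation of a confined series cannot exceed one. A burst steps over this barrier. So beyond the stable set, $\bar S$ does not even give an upper bound on the probability of escape.

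### 4.3. Interpretation and Relation to the Literature

In Cho, Williams, and Sargent (2002) and Williams (2019), an escape accelerates through dynamics on the slow time scale of learning. A burst breaks the separation of time scales itself. Beliefs alone are then an inadequate state variable, and the size of the bubble supplies the momentum.

Bouchet, Grafke, Tangarife, and Vanden-Eijnden (2016) compute Hamiltonians for slow variables driven quadratically by a stable linear process. Bercu (2001) obtains large deviations for estimators in a Gaussian autoregression with a fixed root, including an explosive one. There the estimate does not feed back on the root.

Anderson (1985) explains bursting in adaptive systems by the drift of estimates into an unstable region, and Tsakalis (1997) derives worst-case performance bounds from it. The catapult of Lewkowycz et al. (2020) is a similar mechanism in gradient descent. The closest probabilistic work that I know is Gess and Heydecker (2026). For a shallow network started in the catapult range, they find when spikes are typical and when they are polynomially unlikely. My question concerns the exponentially rare passage from a stable equilibrium into the explosive region, and its competition with the other ways of escaping.

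Several tools are borrowed. The growth rate (5) is a convergence parameter of the kind studied by Ney and Nummelin (1987). Eliminating time from the action follows Heymann and Vanden-Eijnden (2008). Smoothing a Lipschitz subsolution is standard in Hamilton–Jacobi theory; see Fathi and Siconolfi (2005). The step from finite-horizon bounds to escape times follows Freidlin and Wentzell (1998).

## 5. CONCLUSION

Within the class studied here, the control problem of Williams (2019) is valid up to a root of modulus one and can fail immediately beyond it. The corrected problem charges for confining an explosive state and allows free motion along bursts. I have not treated several interacting autoregressive states or unbounded shocks. With several explosive modes a burst may end at a belief that is itself explosive, a case that my arguments do not cover.

## APPENDIX A

The positive constants $c,C$ do not depend on $\varepsilon$ and may change from line to line. All statements concern small $\varepsilon$. Fix a bounded open set $O\supset\bar G$ and a $\kappa$ with $2\kappa(1+|a|)<\sigma$ on $\bar O$. From any $x\in J$, the next state then has density at least $c$ on $J$.

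### A.1. THE COST FUNCTION

For continuous $g(x,x',\xi)$, write $\Sigma_n=\sum_{j<n}g(x_j,x_{j+1},\xi_{j+1})$. Let $Z_n=E^\theta[e^{\Sigma_n};x_n\in J]$, with $x_0$ uniform on $J$. Inserting one step from $J$ to $J$ gives $Z_{n+m+1}\ge cZ_nZ_m$. By Fekete's lemma,

$$\Pi_\theta(g):=\lim_n\frac{\log Z_n}{n}=\sup_n\frac{\log(cZ_n)}{n+1}.\tag{A.1}$$

Adding a step at each end shows that $\Pi_\theta$ does not depend on $\kappa$. It is monotone in $g$, and convex by Hölder's inequality. Adding a multiple of $x'^2-x^2$ to $g$ leaves it unchanged. By definition, $H(\theta,\alpha)=\Pi_\theta(\langle\alpha,\Psi\rangle)$.

**Lemma A.1.**

1. *$H$ is jointly lower semicontinuous and convex in $\alpha$. Also $H\le H^W$ and $H(\theta,0)\le0$. At explosive beliefs, $H(\theta,0)=-\log|a|$.*
2. *At a stable belief, $H=H^W$ and $H(\theta,\alpha)\le\langle\alpha,\bar\Psi(\theta)\rangle+C_\theta|\alpha|^2$.*
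3. *At a critical belief, $H(\theta,\alpha)\le0$ implies $\langle\alpha,q(\theta)\rangle\le0$.*
4. *Under Assumption 2.1(1), after shrinking $O$ and $\kappa$, the following holds. For each $\theta\in O$ and unit vector $\alpha$, there is an $m\le C$ such that from any $x_0\in J$,*
$$P\Big(x_m\in J,\ \sum_{j<m}\langle\alpha,\Psi_j\rangle\ge c\Big)\ge c.\tag{A.2}$$
*This holds for the frozen chain and for (1)–(2) started at $\theta$. Hence $H(\theta,\alpha)\ge c|\alpha|-C$ for all $\theta\in O$ and all $\alpha$.*

*Proof.* (1) Each $Z_n$ is continuous in $(\theta,\alpha)$, because $x_n$ has a density. The constant in (A.1) is locally uniform. This gives lower semicontinuity. One step from $0$ into $J$ gives $H\le H^W$.

If $|a|>1$, then $a^{-n}x_n=x_0+\sigma\sum_{j\le n}a^{-j}W_j$. The second term has modulus at most $\kappa/2$ with probability at least $c$. Since $x_0$ is uniform, $c|a|^{-n}\le P(x_n\in J)\le|a|^{-n}$ for large $n$.

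(2) The frozen chain is bounded, and it enters $J$ in a fixed number of steps with probability at least $c$. By contraction, changing $x_0$ or any one shock changes $\sum\Psi_j$ by a bounded amount. Thus $H=H^W$, and the bounded differences inequality gives the estimate.

(3) In a number of steps depending only on $M$, the state can be led from $J$ to within $\kappa$ of $M$, and from within $\kappa$ of $\pm M$ back to $J$. In between, keep it within $\kappa$ of the orbit $a^jM$. Each such step has probability at least $c$, independently of $M$. By (3), $H(\theta,\alpha)\ge\langle\alpha,q\rangle M^2-C(1+M)$. Let $M\to\infty$.

(4) The inequalities in Assumption 2.1(1) are strict. By compactness, finitely many sequences serve for all $\theta$ near $\bar G$ and all unit $\alpha$, with a uniform margin. For small $\kappa$, a path within $\kappa$ of the appropriate sequence realizes the event in (A.2). Such paths have probability at least $c$. In (1)–(2), beliefs move by only $O(\varepsilon)$ meanwhile. Iterating (A.2) gives the bound on $H$. ∎

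For $\theta\in O$, define

$$K(\theta)=\{\alpha:H(\theta,\alpha)\le0\},\qquad \ell(\theta,v)=\max_{\alpha\in K(\theta)}\langle\alpha,v\rangle.$$

The sets $K(\theta)$ are convex, contain zero, are uniformly bounded, and have a closed graph. Hence $\ell$ is upper semicontinuous, $0\le\ell\le L$, and $\ell(\theta,v)\le C|v|$. Also $L(\theta,v)\le C$ when $|v|\le c$. The function $L$ is Borel, since the supremum defining it is upper semicontinuous when restricted to $|\alpha|\le n$.

**Lemma A.2.** *If the segment from $\theta$ to $\theta+v$ lies in $O$, the infimum of the costs of climbs along it is at most $\int_0^1\ell(\theta+tv,v)\,dt$.*

*Proof.* For a closed proper convex function $f$, the support function of $\{f\le0\}$ is the closure of the positively homogeneous convex function generated by $f^*$ (Rockafellar, 1970, Theorem 13.5). For $f=H(\theta,\cdot)$ that function is finite, and hence closed. Thus $\ell(\theta,v)=\inf_{s>0}sL(\theta,v/s)$ for $v\neq0$.

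The expression is convex in $s$ and bounded for a fixed large $s$, uniformly on $O$. So rational $s$ suffice. Enumerate the positive rationals, beginning with a large one. At $\theta+tv$, spend time $s(t)\,dt$, where $s(t)$ is the best of the first $j$ rationals. Let $j\to\infty$ and use dominated convergence. ∎

### A.2. BURSTS AND ENERGY

**Lemma A.3.** *Under Assumption 2.1(2), if a burst has origin $\theta_-\in\bar G$, then $\theta_-$ is explosive. If $z(\theta_-)$ is small enough, then $e\le Cz(\theta_-)$. If Assumption 2.1(3) also holds, a contained burst has finite energy and converges to a stable belief.*

*Proof.* Write $z_k=z(\theta_k)$, $z_-=z(\theta_-)$, and $e_k=\sum_{j<k}u_j^2$. We have $u_{k+1}^2=(1+z_k)u_k^2$. As $k\to-\infty$, $u_k$ is nonzero and tends to zero. Thus $z_-\ge0$ and $e_k>0$.

If $z_-$ is small, $\theta_-$ is near a critical belief in $\bar G$. So there are fixed $c,e_*>0$ such that $e_k\le e_*$ implies $z_j\le z_--ce_j$ for all $j\le k$. For those $j$,

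$$u_j^2=\sum_{i<j}z_iu_i^2\le z_-e_j\le e_j.$$

Hence $e_{j+1}\le2e_j$ and $e_ju_j^2\ge(e_{j+1}^2-e_j^2)/3$. It follows that

$$0\le u_k^2\le z_-e_k-ce_k^2/3.$$

Thus $e_k\le3z_-/c$, and $e_{k+1}\le6z_-/c\le e_*$ when $z_-$ is small. By induction, $0<e\le3z_-/c$. In particular $z_->0$.

On a contained burst, $\langle p,\theta_k\rangle-p_0u_k^2$ is bounded above and rises by at least $cu_k^2$ at each step. So $e<\infty$, and $\theta_k$ has a limit $\theta_+$. Suppose $u$ never vanishes. Then $z(\theta_+)\le0$. Equality would make $z_k$ eventually decreasing, hence positive, which contradicts $u_k\to0$. If instead $u_{k+1}=0\ne u_k$, then $a(\theta_k)=0$, and $\theta_+=\theta_{k+1}$ is stable by assumption. ∎

Let $B_\rho=\{(\theta,u):|\theta-\bar\theta|+|u|\le\rho\}$. Since $|a(\bar\theta)|<1$, we can fix $\rho_0\le1$ with the following property. For $\rho\le\rho_0$, an orbit of $F$ from $B_\rho$ converges to some $(\theta,0)$, and its beliefs stay in the closed $2\rho$-ball about $\bar\theta$, which lies in $G$. Call a state *attainable* if it can occur before $\tau$ on a path from $B_{\rho_0}$.

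**Lemma A.4.** *On every path from an attainable state, $|u_n|\le C$ for $n\le\tau$, and $\sum_{n<N}u_n^2\le C(1+\varepsilon N)$ for $N\le\tau$.*

*Proof.* Consider the whole path from $B_{\rho_0}$. By (3) and Assumption 2.1(3), $\langle p,\theta_n\rangle-p_0u_n^2$ rises by at least $cu_n^2-C\varepsilon$ at each date before $\tau$. For $m\le n<\tau$, therefore,

$$c\sum_{m\le j<n}u_j^2\le C+p_0u_m^2+C\varepsilon(n-m).\tag{A.3}$$

If $|u_n|>1$, let $m$ be the last earlier date with $|u_m|\le1$. Then $n-m\le1+\sum_{m\le j<n}u_j^2$, so the sum in (A.3) is bounded. This bounds $u_{n-1}$, and so $u_n$. One more step covers $n=\tau$. Now (A.3) gives the second claim. ∎

### A.3. THE LOWER BOUND ON THE ESCAPE PROBABILITY

In this section the process is not stopped at $\tau$. Let

$$N_\varepsilon(\theta)=\{(\theta',x):|\theta'-\theta|\le\varepsilon^{2/3},\ x\in J\}.$$

Let $D(\theta,\theta')$ be the infimum of the $s\ge0$ with the following property: for some $T$ and all small $\varepsilon$, the process started anywhere in $N_\varepsilon(\theta)$ visits $N_\varepsilon(\theta')$ within $T/\varepsilon$ periods with probability at least $e^{-s/\varepsilon}$. By the strong Markov property, $D$ obeys the triangle inequality.

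Two maneuvers will be used repeatedly.

*Steering.* Suppose $x_0\in J$, $|\theta_0-\theta'|\le r$, and the $2r$-ball about $\theta'$ lies in $O$. Apply (A.2) repeatedly with $\alpha$ pointing toward $\theta'$. While the distance exceeds $\varepsilon^{2/3}$, each success reduces it by at least $c\varepsilon/2$. So $N_\varepsilon(\theta')$ is reached within $Cr/\varepsilon$ periods with probability at least $e^{-Cr/\varepsilon}$. In particular, $D(\theta,\theta')\le C|\theta-\theta'|$ locally in $O$.

*Settling.* Suppose $\theta'\in O$ is stable and $|\theta_0-\theta'|+|u_0|\le\rho$, with $\rho$ small. Whatever the shocks, $x$ contracts to $O(1)$ in $O(\log(1/\varepsilon))$ periods, while beliefs move by at most $C\rho^2+o(1)$. The state then enters $J$ in a bounded number of steps with probability at least $c$. After steering, $N_\varepsilon(\theta')$ is reached with overall probability at least $e^{-C\rho/\varepsilon}$.

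**Lemma A.5.** *Under Assumption 2.1(1), every climb in $O$ satisfies $D(\theta(0),\theta(T))\le\int_0^TL(\theta,\dot\theta)\,dt$.*

*Proof.* Fix $\theta\in O$ and set

$$\lambda(v)=\limsup_{\theta'\to\theta,\ h\downarrow0}D(\theta',\theta'+hv)/h.$$

This function is finite, positively homogeneous, and subadditive. By the Hahn–Banach theorem it is the maximum of the linear functions below it. I claim that any $\alpha$ with $\langle\alpha,\cdot\rangle\le\lambda$ belongs to $K(\theta)$.

Suppose instead that $H(\theta,\alpha)>\beta>0$. A frozen path that goes from $J$ to $J$ in $n$ steps has $|x_j|\le Cn$. To see this, iterate forward if $|a|\le1$ and backward otherwise. So the values of $\sum_{j<n}\Psi_j$ on such paths are covered by $Cn^{3d}$ unit balls. For large $n$, the center $y$ of one of them satisfies

$$P^\theta\Big(\Big|\sum_{j<n}\Psi_j-y\Big|<1,\ x_n\in J\Big)\ge\exp(\beta n-\langle\alpha,y\rangle-C\log n).$$

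Prepend a step to allow any starting point in $J$. This changes the sum by a bounded amount and the probability by a bounded factor.

Now fix a large $n$. The event may be taken open, so its probability is lower semicontinuous in the initial state and in $\varepsilon\ge0$. Hence from any $x_0\in J$ and any $\theta_0$ near $\theta$,

$$P\big(|\theta_{n+1}-\theta_0-\varepsilon y|\le C\varepsilon,\ x_{n+1}\in J\big)\ge\exp(\beta n/2-\langle\alpha,y\rangle),$$

where $C$ does not depend on $n$. For small $h$, repeat this block $\lfloor h/\varepsilon\rfloor$ times, and steer over the remaining distance, which is at most $Ch$. This yields $\lambda(y)\le\langle\alpha,y\rangle-\beta n/2+C$, a contradiction for large $n$.

Thus $\lambda\le\ell(\theta,\cdot)\le L(\theta,\cdot)$. By steering, $t\mapsto D(\theta(0),\theta(t))$ is absolutely continuous. By the triangle inequality, its derivative is at most $L(\theta(t),\dot\theta(t))$ almost everywhere. ∎

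**Lemma A.6.** *Let $(\theta_k^*,u_k^*)$ be a burst with explosive origin $\theta_-\in O$. There is an integer $n_\varepsilon=O(\log(1/\varepsilon))$ with the following property. From any state in $N_\varepsilon(\theta_-)$, on an event of probability at least $\varepsilon^C$,*

$$(\theta_{n_\varepsilon+k},u_{n_\varepsilon+k})=(\theta_k^*,u_k^*)+O(\sqrt\varepsilon)\quad\text{for each fixed }k.$$

*Proof.* As $k\to-\infty$, $u_k^*$ decays geometrically. Choose $n_\varepsilon=\lceil C\log(1/\varepsilon)\rceil$ so that $|u^*_{-n_\varepsilon}|\le\varepsilon$, and relabel time to start at $-n_\varepsilon$. Put $x_k^*=u_k^*/\sqrt\varepsilon$ and $d_k=|\theta_k-\theta_k^*|$. Initially $|x_k-x_k^*|\le2\kappa$ and $d_k\le2\varepsilon^{2/3}$.

As long as $|x_k-x_k^*|\le2\kappa$ and $d_k\le1$, (3) gives

$$d_{k+1}\le\big(1+C(u_k^*)^2\big)d_k+C\big(\varepsilon+\sqrt\varepsilon\,|u_k^*|\big).$$

Since $\sum_{k\le0}|u_k^*|<\infty$, it follows that $d_k\le C\sqrt\varepsilon$ at all such dates $k\le0$. Consequently

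$$|x_{k+1}^*-a(\theta_k)x_k|\le2\kappa|a(\theta_k)|+C|u_k^*|.$$

Fix $k_1\le0$ so negative that, for $k\le k_1$, $C|u_k^*|\le\kappa$ and $\theta_k^*$ lies in a compact subset of $O$. At those dates all of $x_{k+1}^*+J$ is feasible, so $x_{k+1}$ falls in it with probability at least $c$. Requiring this up to $k_1$ has probability at least $c^{n_\varepsilon}\ge\varepsilon^C$. After $k_1$, every step is within $O(\sqrt\varepsilon)$ of $F$, whatever the shocks. ∎

Lemmas A.3 and A.6, followed by settling, give $D(\theta_-,\theta_+)=0$ for every contained burst. Now take a route that ends outside $\bar G$. If one of its climbs leaves $\bar G$, cut the route while it is still in $O$. Follow its climbs by Lemma A.5, and its jumps and any launch by Lemma A.6. For every $\eta>0$ we obtain a $T$ such that

$$P(\tau\le T/\varepsilon)\ge e^{-(S^++\eta)/\varepsilon}\quad\text{from every state in }N_\varepsilon(\bar\theta).\tag{A.4}$$

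### A.4. THE UPPER BOUND ON THE ESCAPE PROBABILITY

Call $g$ *confining* if $g\le C-cx^2$ on feasible transitions.

**Lemma A.7.** *Let $\theta$ and $g$ depend continuously on a parameter, with $g$ jointly continuous and uniformly confining. Suppose that $\Pi_\theta(g)<0$ on a compact set of parameters. Then there is an $m$ such that $\sup_xE_x^\theta e^{\Sigma_m}\le1/4$ on a neighborhood of that set. In particular, $\Pi_\theta(g)<0$ on the neighborhood.*

*Proof.* First fix the parameter, and let $\Delta=\big||a|-1\big|$.

*Step 1.* I choose a compact interval $I$ such that

$$\sup_xE_x[e^{\Sigma_n};\ x_0,\dots,x_{n-1}\notin I]\le Ce^{-n}.\tag{A.5}$$

If $\Delta=0$, take $I$ so large that $g\le-1$ outside it. Otherwise take $I=\{|x|\le(\sigma-s)/\Delta\}$, with $s\in(0,\sigma)$ to be chosen. From outside $I$, one step lowers $|x|$ by at least $\sigma(1-|W|)-s$ if $|a|<1$. It raises $|x|$ by at least that amount if $|a|>1$. On the event in (A.5), therefore,

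$$\sum_{j=1}^n\big(\sigma(1-|W_j|)-s\big)\le|x_0|+|x_n|.$$

For any $t>0$, confinement at the first and last steps gives $\Sigma_n\le Cn+C_t-t(|x_0|+|x_n|)$. So the expectation in (A.5) is at most

$$e^{C_t}\big(e^{C+ts}Ee^{-t\sigma(1-|W|)}\big)^n.$$

Since $|W|<1$ almost surely, a large $t$ and $s=1/t$ give (A.5).

*Step 2.* For some fixed $j$,

$$\sup_{x\in I}E_x[e^{\Sigma_n};\ x_n\in I]\le CZ_{n+j}.\tag{A.6}$$

Put $r_i=\sigma(1+|a|+\dots+|a|^{i-1})$. If $a\ne0$ and $x_0$ is uniform on $J$, then $x_i$ has a continuous density that is positive on $(-r_i,r_i)$. For large $i$, this interval contains the compact set reachable in one step from $I$. So the one-step law from any $x\in I$ is at most $C$ times the law of $x_i$. If $a=0$ this domination is immediate.

In the other direction, for large $i$ we have $|a|^i|x|<\kappa+r_i$ throughout $I$. So $P_x(x_i\in J)\ge c$ on $I$, by continuity. The function $g$ is bounded on these connecting steps, which proves (A.6).

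*Step 3.* Split a path at its first and last visits to $I$. By (A.5), (A.6), and $\Pi_\theta(g)<0$, we have $\sup_xE_xe^{\Sigma_n}\le Cn^2e^{-cn}\to0$.

For fixed $n$ this supremum is continuous in the parameter. Indeed, starting points with $|x|>M$ give at most $e^{Cn-cM^2}$, and continuity is uniform for $|x|\le M$. So each parameter has a neighborhood on which some $n$ gives the bound $1/4$. Take a finite subcover, and let $m$ be a common multiple of these $n$. The supremum is submultiplicative in $n$, so this $m$ works. ∎

For a function of $(\theta,x,x',\xi)$, a subscript $n$ now denotes its value at $(\theta_n,x_n,x_{n+1},\xi_{n+1})$.

**Lemma A.8.** *Let $g(\theta,x,x',\xi)$ be continuous and uniformly confining for $\theta\in\bar G$, with $\Pi_\theta(g(\theta,\cdot))<0$ on $\bar G$. Then there are $B,C$ such that, for all $N$ and all initial states,*

$$E\exp\sum_{n<\tau\wedge N}\max(g_n,-B)\le C.$$

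*Proof.* Let $g\le C_1$, with $C_1>0$, and take $m$ from Lemma A.7. Choose $M$ so that $g\le-mC_1-1$ when $|x|>M$. Choose $B\ge mC_1+1$ to exceed $|g|$ on all paths of $m$ steps from $|x_0|\le M$. Then

$$E\Big[\exp\sum_{n<m}\max(g_n,-B);\ \tau\ge m\Big]\le\tfrac12.$$

If $|x_0|>M$, this holds because the sum is at most $-1$. If $|x_0|\le M$, the actual and frozen paths differ by $O(\varepsilon)$, and Lemma A.7 applies. By the Markov property, the expectation in the lemma is at most $e^{mC_1}\sum_{j\ge0}2^{-j}$. ∎

The next lemma is deterministic. It isolates the dates at which averaging fails. Let $\mathcal E$ consist of the points outside $G$, together with the origins in $\bar G$ of bursts that have a point outside $G$.

**Lemma A.9.** *Let $\varphi,b$ be $C^1$ functions of $\theta$, and put*

$$h=\langle\nabla\varphi(\theta),\Psi\rangle+b(\theta)(x'^2-x^2).$$

*Fix $T,\eta>0$ and $\rho\le\rho_0$. Suppose that $\varphi(\theta_+)-\varphi(\theta_-)\le\eta e$ for every contained burst. Then there is an integer $k$ with the following property. On any path from an attainable state, and for any $N\le\min(\tau,T/\varepsilon)$, one can delete at most $k$ dates from $\{0,\dots,N-1\}$ so that the remaining sum satisfies*

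$$\varepsilon\sum\nolimits'h_n\ge-C_*-C\eta(1+T).\tag{A.7}$$

*If the path starts in $B_\rho$ and $N=\tau$, the deletions can be chosen so that*

$$\varepsilon\sum\nolimits'h_n\ge\inf_{\mathcal E}\varphi-\max_{|\theta-\bar\theta|\le2\rho}\varphi-C\eta(1+T).\tag{A.8}$$

*Here $C$ depends only on the model and $G$. The constant $C_*$ may also depend on $\varphi$ and $b$, but not on $T$ or $\eta$.*

*Proof.* Let $U_n=\varphi(\theta_n)+b(\theta_n)u_n^2$, which is bounded by Lemma A.4. The difference $U_{n+1}-U_n-\varepsilon h_n$ equals the first-order Taylor remainder of $\varphi$ plus $(b(\theta_{n+1})-b(\theta_n))u_{n+1}^2$. Also $|\theta_{n+1}-\theta_n|\le C(u_n^2+\varepsilon)$. So there is an $r>0$ such that $|u_n|\le r$ implies

$$U_{n+1}-U_n\le\varepsilon h_n+\eta(u_n^2+\varepsilon),\tag{A.9}$$

and also $|b(\theta_j)|u_j^2\le\eta$ for $j=n,n+1$. Call a date $n<N$ *large* if $|u_n|>r$. There are at most $C(1+T)/r^2$ large dates.

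Suppose the lemma fails. Then there are $\varepsilon_i\to0$ and paths on which no deletion of at most $i$ dates suffices. Pass to a subsequence along which the number of large dates is constant. Arrange also that the distance between any two of the large dates, $0$, and $N$ is either constant or tends to infinity. A *cluster* is a maximal group of large dates at constant distances from one another.

Center the path at one date of each cluster. Along a further subsequence, it converges at every available lag to an orbit of $F$ with $u\not\equiv0$. By Lemma A.4 and Fatou's lemma, these orbits have total energy at most $C(1+T)$.

Delete the dates within distance $j$ of each center. For large $j$, and then large $i$, these windows are disjoint and cover the large dates. Summing (A.9) over the other dates gives

$$\varepsilon\sum\nolimits'h_n\ge U_N-U_0-\sum_{\text{windows}}(\text{change in }U)-C\eta(1+T).$$

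A cluster whose distances from $0$ and $N$ both diverge yields a contained burst. As $i\to\infty$ and then $j\to\infty$, its change in $U$ tends to $\varphi(\theta_+)-\varphi(\theta_-)\le\eta e$. Together these clusters cost at most $C\eta(1+T)$. There are at most two other windows, and $U$ is bounded. This gives (A.7).

For (A.8), consider the two ends. By the choice of $\rho_0$, no cluster is at constant distance from both.

- If no cluster is at constant distance from $0$, then $U_0\le\varphi(\theta_0)+\eta$. If one is, its limit orbit starts in $B_\rho$. So $U$ at the right end of its window tends to the value of $\varphi$ at a point within $2\rho$ of $\bar\theta$.
- If no cluster is at constant distance from $N=\tau$, then $U_N\ge\inf_{\mathcal E}\varphi-\eta$. If one is, its limit orbit is part of a burst that reaches the closed set $G^c$. So $U$ at the left end of its window tends to $\varphi(\theta_-)$, with $\theta_-\in\mathcal E$.

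After enlarging $C$ to absorb the errors in these limits, a fixed number of deletions suffices for large $i$. This is a contradiction. ∎

**Lemma A.10.** *For all $T$ and $\rho\le\rho_0$, with $C$ independent of both,*

$$\limsup_{\varepsilon\to0}\varepsilon\log\sup_{B_\rho}P(\tau\le T/\varepsilon)\le-S+C\rho.$$

*Proof.* Let $V(\theta)$ be the smaller of $S$ and the infimum of the costs of routes to $\theta$ without a launch. Then $V(\bar\theta)=0$ and $V=S$ on $\mathcal E$. Also $V(\theta_+)\le V(\theta_-)$ for contained bursts.

By Lemma A.2, $V$ is Lipschitz. The same lemma and the upper semicontinuity of $\ell$ give $\langle\nabla V(\theta),v\rangle\le\ell(\theta,v)$ for all $v$, wherever $V$ is differentiable in $O$. Thus $\nabla V\in K$ almost everywhere in $O$.

Let $V_\delta$ be a mollification of $V$ at scale $\delta$, so that $|V_\delta-V|\le C\delta$. The sets $K(\theta)$ are convex and uniformly bounded, and have a closed graph. Hence, as $\delta\to0$, the points $(\theta,\nabla V_\delta(\theta))$ with $\theta\in\bar G$ approach the compact set $\mathcal K=\{(\theta,\alpha):\theta\in\bar G,\ \alpha\in K(\theta)\}$ uniformly.

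Fix $\eta>0$. By Lemma A.1(3) and compactness, there is an $A$ with $\langle\alpha,q\rangle-Az^2\le\eta/2$ on $\mathcal K$. So

$$g=\langle\alpha,\Psi\rangle-Az(\theta)(x'^2-x^2)-\eta(1+x^2)$$

is uniformly confining near $\mathcal K$. On $\mathcal K$ we have $\Pi_\theta(g)\le H(\theta,\alpha)-\eta<0$. By Lemma A.7, for small $\delta$ the hypotheses of Lemma A.8 hold with $\alpha=\nabla V_\delta(\theta)$.

I next check that $V_\delta(\theta_+)-V_\delta(\theta_-)\le\eta e$ for contained bursts. A burst with $e<e_1$ has diameter at most $Ce_1$, and $z$ changes sign along it. For small $e_1$ it therefore lies close to a critical belief in $\bar G$. By Lemma A.1(3) and the closed graph, $\langle\nabla V_\delta(\theta'),q(\theta'')\rangle\le\eta$ for $\theta',\theta''$ near such a belief, uniformly in small $\delta$. Summing over the steps of the burst proves the inequality. For $e\ge e_1$, it holds once $2C\delta\le\eta e_1$.

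Apply (A.8) with $\varphi=V_\delta$ and $b=-Az$. On $\{\tau\le T/\varepsilon\}$, using Lemma A.4,

$$\varepsilon\sum_{n<\tau}\max(g_n,-B)\ge S-C\rho-C\delta-C\eta(1+T)-\varepsilon kB.$$

Apply Lemma A.8 and Markov's inequality. Then let $\varepsilon$, $\delta$, and $\eta$ tend to zero, in that order. ∎

**Lemma A.11.** *For all $\rho\le\rho_0$ and $M>0$ there is a $T$ with the following property. From any attainable state, the probability of remaining in $G$ and avoiding $B_\rho$ for $T/\varepsilon$ periods is at most $e^{-M/\varepsilon}$.*

*Proof.* By Lemma A.3 and Assumption 2.1(2), there is a $z_0>0$ such that every contained burst with $z(\theta_-)\le z_0$ decreases $\Lambda$. Take a $C^1$ function $\psi\ge0$ that vanishes below $z_0/2$ and exceeds the oscillation of $\Lambda$ on $\bar G$ above $z_0$. Then $\varphi=\Lambda+\psi\circ z$ satisfies $\varphi(\theta_+)\le\varphi(\theta_-)$ for every contained burst.

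Choose $A$ with $\langle\nabla\varphi,q\rangle-Az^2<0$ on $\bar G$. Then $h=\langle\nabla\varphi,\Psi\rangle-Az(x'^2-x^2)$ is uniformly confining. For each $\theta\in\bar G\setminus\{\bar\theta\}$, we have $\Pi_\theta(th)<0$ for small $t>0$:

- At a stable belief, this follows from Lemma A.1(2).
- At an explosive belief, paths ending in $J$ are uniformly bounded. So $\Pi_\theta(th)\le Ct-\log|a|$.
- At a critical belief, $h\le\tilde h(x)$ for a bounded function $\tilde h$ that equals $-1$ outside a compact interval. By the central limit theorem, the probability that $x_n$ lies in this interval tends to zero uniformly in $x_0$. So $\sup_xE_x\sum_{n<m}\tilde h(x_n)\le-1$ for some $m$. The sum is bounded, and hence $\sup_xE_x\exp\big(t\sum_{n<m}\tilde h(x_n)\big)<1$ for small $t$.

Let $\chi\ge0$ be continuous, positive at $\bar\theta$, and zero outside the $\rho/2$-ball about $\bar\theta$. For every $\theta\in\bar G$, there is now a $t>0$ with $\Pi_\theta(th-\chi(\theta))<0$. This persists at nearby beliefs by Lemma A.7, and at smaller $t>0$ by convexity. By compactness one $t$ serves for all of $\bar G$. Using Lemma A.7 again, $g=th-\chi+\beta$ satisfies the hypotheses of Lemma A.8 for some $\beta>0$.

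On the event in question, $\chi(\theta_n)>0$ forces $|u_n|>\rho/2$. By Lemma A.4 this happens at a bounded number of dates. Apply (A.7) to $t\varphi$, with $N=\lfloor T/\varepsilon\rfloor$ and $\eta$ so small that $C\eta(1+T)\le1$. It gives

$$\varepsilon\sum_{n<N}\max(g_n,-B)\ge\beta T-C_*-1-o(1).$$

Neither $\beta$ nor $C_*$ depends on $T$. Take $T$ large and apply Lemma A.8. ∎

### A.5. PROOFS OF THE GENERAL RESULTS

*Proof (Theorem 3.1).* (1) This follows from Lemma A.10 and (A.4).

(2) By Lemma A.11, from any attainable state the process exits or visits $B_\rho$ within $O(1/\varepsilon)$ periods with probability at least $1/2$. Follow this by settling at $\bar\theta$ and by (A.4). Taking $\rho$ small, we find for each $\eta>0$ a $T$ with $P(\tau\le T/\varepsilon)\ge e^{-(S^++\eta)/\varepsilon}$ from every attainable state. Hence $E\tau\le(T/\varepsilon)e^{(S^++\eta)/\varepsilon}$. Both upper bounds on $\tau$ follow.

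For the lower bounds, choose $\rho$ with $C\rho<\eta/2$ in Lemma A.10. Then choose $T$ from Lemma A.11 with $M=S+1$. Consider the last visit to $B_\rho$ before $\tau$. Either the exit follows within $(T+1)/\varepsilon$ periods, or the process stays in $G$ and avoids $B_\rho$ for $T/\varepsilon$ periods. A union bound over the date of that visit gives

$$P(\tau\le N)\le2Ne^{-(S-\eta/2)/\varepsilon}.$$

Take $N=e^{(S-\eta)/\varepsilon}$. The bound on the mean follows from the bound in probability.

(3) Repeat the proof of Lemma A.10 with $V$ defined by climbs only and capped at $S^0$. On a path with no large dates, (A.9) gives (A.8) directly, with $G^c$ in place of $\mathcal E$ and no hypothesis on bursts. Thus for each $\rho,T,\eta$ there is an $r>0$ such that, from $B_\rho$,

$$P\Big(\tau\le T/\varepsilon,\ \max_{n<\tau}|u_n|\le r\Big)\le e^{-(S^0-C\rho-\eta)/\varepsilon}.$$

Choose $\rho,\eta$ with $S^++2\eta+C\rho<S^0$. Repeat the union bound of part 2 with $M=S^0$ and $N=e^{(S^++\eta)/\varepsilon}$. Since $P(\tau\le N)\to1$, the result follows. ∎

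*Proof (Corollary 3.1).* By Lemma A.3, no burst has its origin in $\bar G$. So Assumption 2.1(3) is needed only for Lemma A.4, which I now prove without it.

For large $p_0$, we have $-\langle\nabla z,q\rangle-p_0z>0$ on $\bar G$. So there is an $r>0$ such that $-z(\theta_n)-p_0u_n^2$ rises by at least $cu_n^2-C\varepsilon$ whenever $n<\tau$ and $|u_n|\le r$. The process can therefore spend only a bounded number of consecutive periods with $r/2<|u_n|\le r$. But $|u_{n+1}|\le|u_n|+C\sqrt\varepsilon$, so crossing this range takes at least $c/\sqrt\varepsilon$ periods. Taking $\rho_0\le r/2$, we conclude that $|u_n|\le r$ up to $\tau$. Summing the increments gives the energy bound.

Since $\nabla z\ne0$ at critical beliefs and $z\le0$ on $\bar G$, every belief in the open set $G$ is stable. So $L=L^W$ in $G$, and $S=\bar S$. Every point of $\partial G$ is a limit of points outside $\bar G$, so Lemma A.2 gives $S^+=S$. ∎

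### A.6. PROOFS FOR THE EXAMPLES

*Proof (Proposition 4.1).* With $y=\eta^4x$,

$$\Psi=-\gamma-(2+\gamma)y^2+2\zeta\zeta'+2y\big(\zeta'-(1+\gamma)\zeta\big).$$

Thus $q=-\eta^8(2+\gamma)$. At stable beliefs, $\bar\Psi=-\gamma-(2+\gamma)\eta^8/[3(1-a^2)]$. This is negative for $\gamma\ge0$, and affine and decreasing for $\gamma\le0$. So there is a unique SCE, $\bar\gamma<0$, with $|\bar\gamma|=O(\eta^5)$.

The transition from $0$ to $0$ gives $\Psi=-\gamma\pm2$, which verifies Assumption 2.1(1). Part 2 holds with $\Lambda=(\gamma-\bar\gamma)^2$. Part 3 holds with $p=-1$ and $p_0=0$.

*Lower bounds on Williams's cost.* For $\gamma\in\bar G$, conditionally on $x$, the last two terms of $\Psi$ have mean zero and modulus at most $2+5|y|$. Hoeffding's lemma gives

$$\log E[e^{\alpha\Psi}\mid x]\le-\alpha\big(\gamma+(2+\gamma)y^2\big)+\tfrac12\alpha^2(2+5|y|)^2.\tag{A.10}$$

Since $\frac12(2+5|y|)^2\le4+25y^2$, the right side is negative for all $y$ when $\alpha=1/20$ and $\gamma\in[1/4,1/2]$. There $L^W(\gamma,v)\ge v/20$. So a path to $1/2$ costs at least $1/80$.

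For $\gamma\in[-1,-1/4]$, the frozen chain has $|y|\le\eta$. With $\alpha=2\gamma/5$, the right side of (A.10) is at most $-2\gamma^2/25+O(\eta)<0$. So a path to $-1$ costs at least $\int_{1/4}^1(2s/5)\,ds=3/16$.

*An upper bound on the cost of climbing.* Take $\alpha=0.3$ and $\kappa=1/5$ in (A.1). The constant $c$ there can be chosen independently of $\eta$. As $\eta\to0$ with $n$ fixed,

$$Z_n\to\pi_n\big(e^{-0.3\gamma}\cosh0.6\big)^n$$

uniformly on $\bar G$. Here $\pi_n$ is the probability that a random walk with steps $W_j$, started uniformly on $J$, lies in $J$ at date $n$. The local limit theorem gives $\pi_n\ge c/\sqrt n$.

Now $\log\cosh0.6>0.17$, while $0.3\gamma\le0.15$. Taking $n$ large and then $\eta$ small gives $H(\gamma,0.3)>0$ on $\bar G$. Hence $\ell(\gamma,1)\le0.3$. By Lemma A.2 and $L^W\le L$, we have $\bar S\le0.3(1/2+|\bar\gamma|)<3/16$. This proves part 1.

*A cheap burst.* With $v=\eta^8u^2$, the map (4) becomes

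$$2+\gamma'=(2+\gamma)(1-v),\qquad v'=a(\gamma)^2v.$$

Consider the orbit through $(\gamma_0,v_0)=(\eta,\eta^2)$ whose past is $v_{-j}=\eta^2(1+\eta)^{-2j}$. It has $\gamma_{-j}\ge\eta$ and $\sum_{j\ge1}v_{-j}=\eta/(2+\eta)$. So it is a burst, and

$$2+\gamma_-\le(2+\eta)^2/2\le2+3\eta.$$

In the future, $\sum_{j\ge0}v_j\ge\eta^2/[1-(1-\eta^3)^2]\ge1/(2\eta)$. If the burst were contained, we would have $v_j<1$ for all $j$, and $2+\gamma_+\le(2+\eta)e^{-1/(2\eta)}<1$. This is impossible, so the burst leaves $\bar G$. A climb to $\gamma_-$ followed by a launch gives $S^+\le0.3(3\eta+|\bar\gamma|)<\eta$. Theorem 3.1 now gives the bound on $E\tau$, and also $P(\tau\le e^{\eta/\varepsilon})\to1$.

*The direction.* On $\bar G$, $\Psi$ is bounded above, so upward steps are $O(\varepsilon)$. By (A.10), $\exp(\gamma_n/(20\varepsilon))$ is a supermartingale while $\gamma_n\in[1/4,1/2]$. After an entry into this interval from below, the probability of leaving it at the top is therefore at most $Ce^{-1/(80\varepsilon)}$. A union bound over entry dates gives

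$$P(\gamma_\tau\ge1/2,\ \tau\le e^{\eta/\varepsilon})\le Ce^{(\eta-1/80)/\varepsilon}\to0.\qquad∎$$

*Proof (Proposition 4.2).* Consider the sequences $0,s,s,\dots,s,0$ and $0,s,-s,s,\dots,0$, with $s=1/5$ and $m$ nonzero terms. For $|\gamma|<1$ they are strictly feasible, and they give $\sum\Psi_j=s^2(\pm(m-1)-\gamma m)$. So controllability holds on $(-1,1)$. Assumption 2.1(2) holds with $\Lambda=\gamma^2$. Corollary 3.1 gives the first claim.

For $\gamma\ge1$, the frozen chain satisfies

$$\sum_{j<n}(x_jx_{j+1}-\gamma x_j^2)\le x_{n-1}x_n\le-3x_{n-1}^2+|x_{n-1}|\le\tfrac1{12}.$$

Thus $H^W(\gamma,\alpha)\le0$ for all $\alpha\ge0$, and $L^W(\gamma,v)=\infty$ for $v>0$. The case $\gamma\le-1$ is symmetric. Hence $\bar S=\infty$ when $r>1$.

In the variables $A=9\gamma^2$ and $v=4u^2$, the map (4) is

$$A'=A(1-v)^2,\qquad v'=Av.$$

Construct an orbit backward from $(A_0,v_0)=(6,1/2)$. Given $(A',v')$, let $v\in(0,1)$ solve $v/(1-v)^2=v'/A'$, and put $A=A'/(1-v)^2$. Then $A\ge A'\ge6$ and $v\le v'/6$. So $\sum_{j\ge1}v_{-j}\le1/10$, and $A_{-j}$ increases to a limit of at most $6/0.81<9$. This gives a burst with explosive origin $\gamma_-\in(1/3,1)$. Going forward,

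$$(6,\tfrac12)\mapsto(\tfrac32,3)\mapsto(6,\tfrac92).$$

The last point lies in the interior of $\mathcal R=\{|\gamma|\ge2/3,\ |u|\ge1\}$.

Apply Lemmas A.2, A.5, and A.6 on an interval that contains $[0,\gamma_-]$ and has closure in $(-1,1)$. These lemmas require only controllability. They show that $\mathcal R$ is reached within $O(1/\varepsilon)$ periods with probability at least $e^{-C/\varepsilon}$.

The exact dynamics are

$$\gamma'=\gamma(1-4u^2)+\sqrt\varepsilon\,uW,\qquad u'=-3\gamma u+\sqrt\varepsilon\,W.$$

On $\mathcal R$, when $\sqrt\varepsilon\le2/3$, they give $|\gamma'|\ge2|\gamma|$ and $|u'|\ge1$ for every shock. So the process stays in $\mathcal R$, and $|\gamma_n|$ at least doubles in every period. ∎
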